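# On the cost of searching the cell in C² cubic spline smoothing of the max function

Claude

*Autonomous unpublished manuscript*

The spline smoothing homotopy method replaces the $m$ constraints of a nonlinear program by one constraint, built from a $C^2$ cubic spline approximation of the max function. Each evaluation locates a cell of the spline by sorting. We determine how far this step can be improved among $C^2$ cubic splines whose partial derivatives sum to one and vanish for arguments far below the maximum. If such a spline is symmetric in its arguments, then it has at least $m!/24^{m/4}$ cells, whatever the partition, and its exact evaluation by arithmetic operations and sign tests takes $\Omega(m\log m)$ steps in the worst case. The spline now in use has fewer than $e\,m!$ cells. Without symmetry, the least number of cells is $2^{\Theta(m)}$. We construct a convex spline in the same class with at most $m^4 36^m$ cells, whose value, gradient and sparse Hessian are computed in $O(m)$ operations, at the price of a weaker bound on the Hessian.

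**Keywords:** nonlinear programming; spline function; max function; lower bound; power diagram

**AMS Subject Classifications:** 41A15; 90C30; 68Q17

## 1. Introduction

The constraints of the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m,$$

amount to the single inequality $\max_i g_i(x)\le0$. Smoothing methods replace it by $s(g_1(x),\dots,g_m(x))\le0$, where $s$ is a smooth approximation of $\max z=\max_i z_i$. We study how simple $s$ can be when it is a $C^2$ cubic spline.

In [1], Yu et al. based a homotopy method on the aggregate (log-sum-exp) function, whose gradient involves every constraint. In [2], Zhao et al. constructed a $C^2$ cubic spline on a homogeneous Morgan–Scott partition, which depends only on the nearly maximal arguments. In [3], Dong, Yu and Zhao used this spline in the spline smoothing homotopy (SSH) method, which therefore differentiates only the nearly active constraints. In exchange, every evaluation must find the cell containing $g(x)$, and this is done by sorting. The search takes up to about 40% of the running time in [3, Table 9], and [3, Section 5.3] names it as a step to be improved.

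The known lower bounds for smoothing the max function, such as those of Epasto et al. [4] and of Samakhoana and Grimmer [5], compare the error with the Lipschitz constant of the gradient. We know of none for the number of cells. If only $C^1$ smoothness is required, sorting is unnecessary. The quadratic smoothing

$$\max\Big\{p^Tz-\tfrac t2\|p\|^2:\ p\ge0,\ \sum_i p_i=1\Big\}\tag{1}$$

of [6], whose gradient is the sparsemax map of [7], is a symmetric $C^1$ quadratic spline with $2^m-1$ cells. It can be evaluated in linear time [8].

In this paper, we show that the second derivative changes the answer. For splines satisfying the normalization (A1) and the active set property (A2) of Section 3, the situation is as follows.

| Class | Least number of cells | Least worst-case cost of evaluation |
|---|---|---|
| $C^1$ quadratic, symmetric | $2^m-1$ | $\Theta(m)$ |
| $C^2$ cubic, symmetric | between $m!/24^{m/4}$ and $e\,m!$ | $\Theta(m\log m)$ |
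| $C^2$ cubic | between $2^m-1$ and $m^436^m$ | $\Theta(m)$ |

The upper bounds in the first two rows are those of (1) and of [2]. Our main result is the lower bound in the second row. It assumes nothing about the shape of the cells, convexity, or the size of the error and the derivatives. The third row shows that symmetry cannot be dropped from it.

Section 2 states three known theorems. Section 3 defines the class of splines and proves some elementary properties. Section 4 proves the lower bound. Section 5 gives the nonsymmetric spline, a procedure for evaluating it, and some remarks.

## 2. Three theorems from topology and computational geometry

The following known results will be used.

**THEOREM 2.1** (Poincaré–Miranda, see [9]) *Let $\phi_1,\dots,\phi_k$ be continuous on $[a,b]^k$. Suppose that each $\phi_i$ is nonnegative on one of the faces $u_i=a$, $u_i=b$ and nonpositive on the other. Then $\phi_1,\dots,\phi_k$ have a common zero.*

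*Definition 1* An *algebraic computation tree* with input $z\in R^m$ is a finite rooted tree. Each inner node either applies one of $+,-,\times,\div$ to inputs, real constants or earlier results, or branches according to whether such a number is negative, zero or positive. No input may cause a division by zero. Each leaf returns a computed number or an answer yes or no.

**THEOREM 2.2** (Ben-Or [10]) *There is an absolute constant $c_0$ such that, if membership in $U\subset R^m$ is decided by an algebraic computation tree of depth $D$, then $U$ has at most $2^{c_0(D+m)}$ connected components.*

**THEOREM 2.3** (Aggarwal et al. [11]) *Let $m$ points of $R^3$, no four coplanar, project onto the vertices of a convex polygon, and let them be given in the order of these vertices. Then their convex hull can be computed in $O(m)$ operations.*

## 3. Cubic splines which smooth the max function

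*Definition 2* A function $s\in C^1(R^m)$ is a *spline* if there are finitely many disjoint connected open sets, called *cells*, whose union is dense and on each of which $s$ is a polynomial. It is *cubic* if these polynomials have degree at most three.

Consider the open set of points near which $s$ is a polynomial. Each of its components contains a cell, and $s$ is a single polynomial on that component. We call these components the *maximal cells*. Their number $N(s)$ is thus the least number of cells in any partition for $s$. The polynomial on a maximal cell $C$ is denoted by $P_C$.

We write $\lambda_i=\partial_is$ and, when $s\in C^2$, $h_{ij}=\partial_i\partial_js$. By continuity, these agree with the derivatives of $P_C$ on the closure $\bar C$. The sets $\bar C$ cover $R^m$.

We use the following assumptions:

(A1) $\sum_{i=1}^m\lambda_i(z)=1$ for all $z$;

(A2) there is $t>0$ such that $\lambda_i(z)=0$ whenever $z_i<\max z-t$;

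(A3) $s$ is invariant under all permutations of $z_1,\dots,z_m$.

Under (A1) and (A2), the function $s-\max$ takes all its values on $[-2t,0]^m$, so it is bounded. Rescaling $s$ makes the error as small as we wish.

The $C^2$ spline of [2,3] has one cell for each nonempty sequence $i_1,\dots,i_k$ of distinct indices. On that cell, $z_{i_1}\ge\dots\ge z_{i_k}$ are the $k$ largest arguments, they differ by at most $t$, and

$$s_3^2(z;t)=z_{i_1}+\sum_{l=1}^{k-1}\frac{1}{3l(l+1)t^2}\Big(lz_{i_{l+1}}-\sum_{j=1}^lz_{i_j}+t\Big)^3.\tag{2}$$

It satisfies (A1)–(A3) and has $\sum_{k=1}^m m!/(m-k)!<e\,m!$ cells.

Assumption (A2) is what makes the smoothing an active set technique. It is automatic for monotone approximations.

**PROPOSITION 3.1** *Let $s$ be a $C^2$ cubic spline satisfying (A1). If all $\lambda_i\ge0$ and $s-\max$ is bounded, then (A2) holds.*

*Proof* For any two polynomials $P_C$ with different Hessians, choose an entry in which the Hessians differ. The two entries agree on a hyperplane or nowhere. These hyperplanes and the hyperplanes $z_i=z_j$ cut $R^m$ into finitely many open convex polyhedra. On such a polyhedron $\Pi$, distinct Hessians never agree. By connectedness $\nabla^2s$ is affine on $\Pi$, so $s$ is a polynomial there. Also $\max z=z_j$ on $\Pi$ for a fixed $j$.

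Suppose that $z_j-z_i$ is unbounded on $\Pi$. Then $\Pi$ has a recession direction $v$ with $v_j>v_i$, and necessarily $v_j\ge v_l$ for all $l$. For $z\in\Pi$, the polynomial $s(z+\tau v)-z_j-\tau v_j$ is bounded for $\tau\ge0$, hence constant. Thus $\sum_l\lambda_l(z)(v_j-v_l)=0$, which gives $\lambda_i=0$ on $\Pi$.

Now take $t$ larger than all those suprema $\sup_\Pi(\max z-z_i)$ which are finite. Then (A2) follows by continuity. □

**PROPOSITION 3.2** *A spline of any degree satisfying (A1) and (A2) has at least $2^m-1$ cells.*

*Proof* We show that each nonempty set of variables is exactly the set on which some $P_C$ depends. After renumbering, let this set be $z_1,\dots,z_k$. Fix $z_1=0$ and $z_j=-2t$ for $j>k$, and let $z_2,\dots,z_k$ range over $[-2t,2t]$.

For $2\le i\le k$, (A2) shows that $|\lambda_i|-|\lambda_1|$ is nonpositive when $z_i=-2t$ and nonnegative when $z_i=2t$. Theorem 2.1 gives a point at which $|\lambda_1|=\dots=|\lambda_k|$. The other $\lambda_j$ vanish near this point, so the common value is nonzero by (A1). Any maximal cell whose closure contains the point has the required property. □

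We call a polynomial *symmetric on* $I\subset\{1,\dots,m\}$ if it is invariant under all permutations of the variables $z_i$, $i\in I$.

**PROPOSITION 3.3** *Let $P$ have degree at most three and be symmetric on $I$, where $|I|\ge3$. Then there are unique $\alpha,\gamma\in R$ and $b=b(P,I)\in R^m$ such that*

$$\partial_iP-\partial_jP=(z_i-z_j)\big(\alpha(z_i+z_j)+b^Tz+\gamma\big),\qquad i,j\in I.\tag{3}$$

*The entries $b_i$, $i\in I$, are equal, and*

$$\partial_l\partial_iP-\partial_l\partial_jP=(z_i-z_j)\,b_l,\qquad i,j\in I,\quad l\notin\{i,j\}.\tag{4}$$

*If $\sum_i\partial_iP=1$, then $2\alpha+\sum_lb_l=0$.*

*Proof* Put $p_r=\sum_{i\in I}z_i^r$. By the fundamental theorem on symmetric polynomials,

$$P=\tfrac13\alpha p_3+\tfrac12(b^Tz+\gamma)p_2+P_0,$$

where $b^Tz$ and $P_0$ depend only on $p_1$ and the variables outside $I$. Differentiation gives (3) and then (4). Every $l$ is avoided by some pair in $I$, so (4) determines $b$, and then (3) determines $\alpha$ and $\gamma$.

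If $\sum_i\partial_iP=1$, the left side of (3) is invariant under translation along $(1,\dots,1)$. This gives the last assertion. □

**PROPOSITION 3.4** *Let a spline $s$ satisfy (A3). Suppose that a maximal cell $C$ contains a point with $z_1>\dots>z_m$, and that $P_C$ is not symmetric on any five consecutive indices. Then $N(s)\ge m!/24^{m/4}$.*

*Proof* Cut the sequence $1,\dots,m$ between $c$ and $c+1$ whenever $P_C$ is not symmetric on $\{c,c+1\}$. This produces consecutive intervals $I_1,\dots,I_r$. The polynomial $P_C$ is symmetric on each of them, so $|I_p|\le4$. The cell $C$ meets the open set

$$O=\{z:\ z_i>z_j\ \text{ for all } i\in I_p,\ j\in I_{p+1},\ 1\le p<r\}.$$

Suppose that $z\in C\cap\partial O$. Then $z_i=z_j$ for some $i\in I_p$ and $j\in I_{p+1}$. A small ball about $z$ lies in $C$ and is invariant under the transposition $(i\,j)$. By (A3), $P_C$ is invariant under $(i\,j)$. It is therefore symmetric on $I_p\cup I_{p+1}$, contrary to the choice of the cuts. Since $C$ is connected, we conclude that $C\subset O$.

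The images of $O$ under permutations are $m!/\prod_p|I_p|!$ pairwise disjoint sets. Each contains an image of $C$, which is again a maximal cell. Finally, $k!\le24^{k/4}$ for $1\le k\le4$. □

## 4. Symmetric cubic splines and the number of cells

In Propositions 4.1–4.4, $m\ge5$ and $s$ is a $C^2$ cubic spline satisfying (A1)–(A3). Replacing $s(z)$ by $s(tz)/t$, we take $t=1$. All cells in these propositions are maximal.

We look for a cell as in Proposition 3.4. The idea is that a piece which is symmetric in three variables of rapidly decreasing influence must distinguish some other pair of consecutive variables. It can do so only while those two variables are apart. We narrow the gap between them whenever this happens, and use Theorem 2.1 to find an equilibrium.

Define the *gaps* $d_c(z)=z_c-z_{c+1}$ for $1\le c<m$, the cube

$$Q=\{z:\ z_m=0,\ 0\le d_c(z)\le2\ \text{ for } 1\le c<m\},$$

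and the continuous *weights*

$$w_i(z)=|\lambda_i(z)|+\sum_{j=1}^m|h_{ij}(z)|.$$

By (A1)–(A3), on the faces of $Q$ we have

$$\begin{aligned}d_c=0\ &\Longrightarrow\ w_c=w_{c+1},\\ d_c=2\ &\Longrightarrow\ w_{c+1}=\dots=w_m=0\ \text{ and }\ w_1+\dots+w_c\ge1.\end{aligned}\tag{5}$$

Write $T_k=\{k,k+1,k+2\}$ for $1\le k\le m-2$.

**PROPOSITION 4.1** *There is $\varepsilon\in(0,1/2]$ with the following property. Let $z\in Q\cap\bar C$, let $P_C$ be symmetric on $T_k$, and suppose that*

$$w_k(z)>0,\qquad w_{k+1}(z)\le\varepsilon w_k(z),\qquad w_{k+2}(z)\le\varepsilon w_{k+1}(z).$$

*Then the $m$ entries of $b(P_C,T_k)$ are not all equal.*

*Proof* There are finitely many pairs $(C,k)$ with $P_C$ symmetric on $T_k$. Choose $\mu>0$ smaller than all the nonzero numbers $|b_l|$ and $|\gamma|$ which Proposition 3.3 associates with them. Let $W$ bound all the weights on $Q$.

For such a pair, form the weights from $P_C$ in place of $s$. They are Lipschitz on bounded sets and agree with the $w_i$ on $\bar C$. Exchanging $z_k$ and $z_{k+1}$ exchanges the $k$th and $(k+1)$th of them. Hence there is one constant $L$ such that, for all these pairs,

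$$|w_k-w_{k+1}|\le Ld_k\quad\text{on } Q\cap\bar C.$$

Choose $\varepsilon\in(0,1/2]$ with $2\varepsilon L<\mu$ and $\varepsilon W<\mu$.

At the given point we have $0<w_k\le2Ld_k$. By (4),

$$d_k|b_{k+2}|=|h_{k,k+2}-h_{k+1,k+2}|\le w_{k+2}\le\varepsilon w_k\le2\varepsilon Ld_k.$$

Thus $|b_{k+2}|<\mu$, and so $b_{k+2}=0$.

Suppose that all entries of $b$ are equal. Then $b=0$, and $\alpha=0$ by (A1) and Proposition 3.3. Now (3) reads $\partial_kP_C-\partial_{k+1}P_C=\gamma d_k$. Differentiating with respect to $z_{k+1}$, we obtain

$$|\gamma|=|h_{k+1,k+1}-h_{k,k+1}|\le w_{k+1}\le\varepsilon W<\mu.$$

Hence $\gamma=0$, and $\partial_kP_C=\partial_{k+1}P_C$ identically. This gives $w_k(z)=w_{k+1}(z)$, a contradiction. □

Fix this $\varepsilon$. With $u_+=\max\{u,0\}$, put

$$\psi_c=w_{c+1}-\varepsilon w_c+(1-w_1-\dots-w_c)_+,\qquad 1\le c<m.$$

By (5),

$$\psi_c\ge0\ \text{ on the face } d_c=0,\qquad \psi_c\le0\ \text{ on the face } d_c=2.\tag{6}$$

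Let $Q_+=\{z\in Q:\ \psi_c(z)\ge0\text{ for all }c\}$. We call gap $c$ *tight* at $z\in Q_+$ if $\psi_c(z)=0$.

**PROPOSITION 4.2** *If gap $c$ is tight at $z\in Q_+$, then $w_{c+1}\le\varepsilon w_c$, $w_c>0$ and $d_c>0$ at $z$.*

*Proof* The first inequality is immediate. If $w_c=0$, then $\psi_c=0$ gives $w_1+\dots+w_c\ge1$. Let $j<c$ be the largest index with $w_j>0$. Then $w_{j+1}=0$ and $w_1+\dots+w_j\ge1$, so $\psi_j=-\varepsilon w_j<0$. This contradicts $z\in Q_+$. Hence $w_c>0$ and $w_{c+1}<w_c$, and (5) gives $d_c>0$. □

For $1\le c<m$, let $S_c$ be the set of $z\in Q_+$ for which there are a cell $C$ and an index $k$ such that

(i) $z\in\bar C$ and $P_C$ is symmetric on $T_k$;

(ii) gaps $k$ and $k+1$ are tight at $z$;

(iii) $c$ is the largest index with $b_c\ne b_{c+1}$, where $b=b(P_C,T_k)$.

Condition (iii) depends only on $(C,k)$. So $S_c$ is a finite union of compact sets and is compact. By Propositions 4.1 and 4.2,

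$$\text{if } z\in Q_+ \text{ satisfies (i) and (ii) for some } (C,k),\text{ then } z\in S_1\cup\dots\cup S_{m-1}.\tag{7}$$

**PROPOSITION 4.3** *Let $z\in S_c$. Then*

(a) $d_c(z)>0$;

(b) *if all gaps of $z$ are positive, $c+3\le m$, and $C'$ is any cell with $z\in\bar{C'}$, then $P_{C'}$ is not symmetric on $\{c,c+1,c+2,c+3\}$.*

*Proof* Take $C$, $k$ and $b$ as in (i)–(iii). By Proposition 4.2, the numbers $z_k,z_{k+1},z_{k+2}$ are distinct. Since $b$ is constant on $T_k$, we have $c\notin\{k,k+1\}$. Let $H=\nabla^2s(z)$, and let $e_1,\dots,e_m$ be the unit vectors.

(a) There are distinct $i,j\in T_k\setminus\{c,c+1\}$. By (4),

$$(e_i-e_j)^TH(e_c-e_{c+1})=(z_i-z_j)(b_c-b_{c+1})\ne0.$$

If $z_c=z_{c+1}$, then (A3) gives $h_{i,c}=h_{i,c+1}$ and $h_{j,c}=h_{j,c+1}$, so the left side vanishes. Hence $d_c(z)>0$.

(b) Suppose that $P_{C'}$ is symmetric on $J=\{c,\dots,c+3\}$, and put $b'=b(P_{C'},J)$. Because $s\in C^2$, both $P_C$ and $P_{C'}$ have Hessian $H$ at $z$.

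First let $c=k-1$, so that $T_k\subset J$. For any $l$, choose distinct $i,j\in T_k\setminus\{l\}$ and apply (4) to both polynomials. This gives $b_l=b'_l$. Thus $b$ is constant on $J$, contrary to $b_c\ne b_{c+1}$.

In the remaining case $|c-k|\ge2$, so there are distinct $i,j\in T_k\setminus\{c,c+1,c+2\}$. Applying (4) to both polynomials, we get

$$(z_i-z_j)(b_l-b_{l+1})=(e_i-e_j)^TH(e_l-e_{l+1})=d_l(z)\,(b'_i-b'_j),\qquad l=c,\ c+1.$$

The case $l=c$ shows that $b'_i\ne b'_j$. The case $l=c+1$ then gives $b_{c+1}\ne b_{c+2}$. This contradicts the maximality of $c$ in (iii). □

**PROPOSITION 4.4** *There is a cell $C$ containing a point with $z_1>\dots>z_m$ such that $P_C$ is not symmetric on any five consecutive indices.*

*Proof* Choose $K>0$ with $\psi_c<K$ on $Q$ for all $c$. For a positive integer $\nu$, define

$$\phi_{c,\nu}(z)=\psi_c(z)-K\big(1-\nu\operatorname{dist}(z,S_c)\big)_+,$$

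omitting the last term if $S_c$ is empty.

By Proposition 4.3(a), the compact set $S_c$ misses the face $d_c=0$. Hence, for large $\nu$, the functions $\phi_{c,\nu}$ satisfy the sign conditions (6). Theorem 2.1, applied in the coordinates $d_1,\dots,d_{m-1}$, gives a common zero $z^{(\nu)}\in Q$. From the equations $\phi_{c,\nu}(z^{(\nu)})=0$ and the choice of $K$,

$$z^{(\nu)}\in Q_+,\qquad z^{(\nu)}\notin S_1\cup\dots\cup S_{m-1}.\tag{8}$$

Moreover, if gap $c$ is not tight at $z^{(\nu)}$, then $\operatorname{dist}(z^{(\nu)},S_c)<1/\nu$.

Pass to a subsequence along which $z^{(\nu)}\to z^*\in Q_+$, all $z^{(\nu)}$ lie in the closure of one cell $C$, and the set $E$ of gaps which are not tight at $z^{(\nu)}$ is fixed. If $c\in E$, then $z^*\in S_c$. If $c\notin E$, then gap $c$ is tight at $z^*$. In both cases $d_c(z^*)>0$, by Proposition 4.3(a) or Proposition 4.2. Since $z^*\in\bar C$, the cell $C$ contains a point with $z_1>\dots>z_m$.

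Suppose that $P_C$ is symmetric on $\{k,\dots,k+4\}$. By Proposition 4.3(b), $z^*$ belongs to neither $S_k$ nor $S_{k+1}$. Hence $k,k+1\notin E$, that is, both gaps are tight at $z^{(\nu)}$. So $z^{(\nu)}$ satisfies (i) and (ii), and (7) contradicts (8). □

We can now state the main theorem.

**THEOREM 4.5** *Every $C^2$ cubic spline on $R^m$ satisfying (A1)–(A3) has at least $m!/24^{m/4}$ cells. Hence the least number $N_m$ of cells of such a spline satisfies*

$$\frac{m!}{24^{m/4}}\le N_m<e\,m!,$$

*and in particular $\ln N_m=m\ln m-O(m)$.*

*Proof* For $m\le4$ the lower bound is at most one. For $m\ge5$ it follows from Propositions 4.4 and 3.4. The upper bound is given by (2). □

By Proposition 3.1, the theorem covers every symmetric $C^2$ cubic spline which is within bounded distance of the max function and whose gradient is a probability vector. These two properties are established for (2) in [3, Propositions 3.1 and 3.3].

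**COROLLARY 4.6** *Let $s$ be a $C^2$ cubic spline on $R^m$ satisfying (A1)–(A3).*

(a) *Any procedure that uses yes-or-no tests on $z$, of any kind, to find a cell whose closure contains $z$ needs at least $\log_2m!-1.15\,m$ tests in the worst case.*

(b) *Any algebraic computation tree that returns $s(z)$ for all $z$ has depth $\Omega(m\log m)$, with constants independent of $s$.*

*Proof* (a) A point of a cell lies in the closure of no other cell. So the procedure has at least $N(s)$ outcomes. Now use Theorem 4.5 and $\frac14\log_224<1.15$.

(b) Let the depth be $D$, and let $U_v$ be the set of inputs that reach the leaf $v$. These sets are semialgebraic, so those with nonempty interior have dense union.

Consider a leaf for which $U_v$ has nonempty interior. A rational function that is tested with outcome zero on the way to $v$ vanishes identically. All other outcomes are strict inequalities, so $U_v$ is open. On $U_v$, the spline $s$ equals one rational function. This function agrees with some $P_C$ on a nonempty open set, so it is that polynomial. Hence each component of $U_v$ lies in a single maximal cell.

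By density, every maximal cell contains such a component. There are at most $3^D$ leaves, and Theorem 2.2 applies to each $U_v$. Thus $N(s)\le3^D2^{c_0(D+m)}$, and Theorem 4.5 gives the assertion. □

For the spline (2), merge sort followed by one pass over the partial sums finds the cell with $m\log_2m+O(m)$ tests. So even the leading constant in (a) is attained.

## 5. A nonsymmetric cubic spline and its evaluation in linear time

### 5.1. *The spline*

Let $m\ge3$, $\xi_i=i/m$, $a_i=(\xi_i,\xi_i^2)^T$ and $Y=[-\frac12,\frac12]^2$. For $t>0$ define

$$\tilde s(z;t)=\int_Y\max_{1\le i\le m}\big(z_i+t\,a_i^Ty\big)\,dy.\tag{9}$$

Up to signs and a linear term, this is the dual functional of a semi-discrete optimal transport problem. The expressions for its gradient by areas and for its Hessian by edge lengths are known from Aurenhammer et al. [12] and Kitagawa et al. [13]. Obtaining smooth splines as volumes of polyhedra is also classical [14]. We place the sites on a parabola for two reasons. It gives $C^2$ smoothness everywhere, including where regions vanish, and it makes Theorem 2.3 applicable.

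Since $\tilde s(z;t)=t\,\tilde s(z/t;1)$, we take $t=1$ in the proofs. Put

$$q_i(y)=z_i+a_i^Ty,\qquad V_i=\{y\in Y:\ q_i(y)\ge q_l(y)\ \text{for all } l\}.$$

For $i\ne j$, let $\ell_{ij}(z)$ be the length of the projection of $V_i\cap V_j$ on the $y_2$-axis.

**PROPOSITION 5.1** *The function $\tilde s(\cdot\,;t)$ is convex and satisfies (A1) and (A2), with all $\lambda_i\ge0$. Moreover,*

$$\max z\le\tilde s(z;t)\le\max z+t/4,$$

*and $\tilde s$ has locally Lipschitz second derivatives in $(z,t)$ for $t>0$. For $t=1$,*

$$\lambda_i=\operatorname{area}(V_i),\qquad h_{ij}=-\frac{\ell_{ij}}{|\xi_i-\xi_j|}\quad(i\ne j),\qquad h_{ii}=-\sum_{j\ne i}h_{ij}.\tag{10}$$

*Proof* Convexity is clear. The lower bound follows from $\int_Yy\,dy=0$. The upper bound follows from $a_i^Ty\le(y_1)_++(y_2)_+$, whose integral over $Y$ is $1/4$.

For almost every $y$, the maximum in (9) is attained by one index. By dominated convergence, $\tilde s\in C^1$ and $\lambda_i=\operatorname{area}(V_i)$, which gives (A1). Since $|(a_i-a_j)^Ty|\le1$ on $Y$, (A2) holds.

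Let $z[i,j]$ and $z[i,j,l]$ denote divided differences of $z$ at the nodes $\xi$. The line $q_i=q_j$ is

$$y_1=-z[i,j]-(\xi_i+\xi_j)y_2.$$

On this line, Newton's interpolation formula gives $q_l-q_i=(\xi_l-\xi_i)(\xi_l-\xi_j)(z[i,j,l]+y_2)$. So the projection of $V_i\cap V_j$ is defined by

$$\begin{gathered}-\tfrac12\le y_2\le\tfrac12,\qquad -\tfrac12\le z[i,j]+(\xi_i+\xi_j)y_2\le\tfrac12,\\ (\xi_l-\xi_i)(\xi_l-\xi_j)\big(z[i,j,l]+y_2\big)\le0\qquad(l\ne i,j).\end{gathered}\tag{11}$$

In each inequality the coefficient of $y_2$ is a nonzero constant. Therefore

$$\ell_{ij}(z)=\big(\min_rA_r(z)-\max_rB_r(z)\big)_+\tag{12}$$

for finitely many affine functions $A_r$ and $B_r$. In particular, $\ell_{ij}$ is Lipschitz.

Now compute the area of $V_i$ in the coordinates $u=z_i+(a_i-a_j)^Ty$ and $y_2$. The condition $q_i\ge q_j$ becomes $u\ge z_j$, and no other condition involves $z_j$. By Fubini's theorem,

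$$\lambda_i(z)=\frac1{|\xi_i-\xi_j|}\int_{z_j}^\infty\ell_{ij}(z_1,\dots,z_{j-1},u,z_{j+1},\dots,z_m)\,du.$$

This proves the formula for $h_{ij}$. The formula for $h_{ii}$ follows from $\lambda_i=1-\sum_{j\ne i}\lambda_j$. Thus $\tilde s(\cdot\,;1)$ has a Lipschitz Hessian, and scaling gives the smoothness in $(z,t)$. □

The points $a_1,\dots,a_m$ are, in this order, the vertices of a convex polygon. The facets of the upper convex hull of the lifted points $(a_i,z_i)$ correspond to the points $y\in R^2$ at which at least three of the $q_i$ are maximal. If four are never maximal together, these facets project to a triangulation $\mathcal T$ of the polygon. Each of its $m-2$ triangles $\Delta$ then determines a point $y_\Delta$, which depends linearly on $z$.

**THEOREM 5.2** *The function $\tilde s(\cdot\,;t)$ is a $C^2$ cubic spline with at most $m^436^m$ convex polyhedral cells.*

*Proof* Call $z$ *generic* if the following three conditions hold:

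- no four $q_i$ are maximal at one point of $R^2$;
- no $y_\Delta$ lies on any of the four lines bounding $Y$;
- only one $q_i$ is maximal at each corner of $Y$.

The nongeneric points lie in finitely many hyperplanes.

The *type* of a generic point records the triangulation $\mathcal T$, the position of each $y_\Delta$ among the nine regions cut out by the four lines, and the maximal index at each corner. The number of triangulations is a Catalan number smaller than $4^m$, so there are at most $4^m9^mm^4$ types. The triangulation equals $\mathcal T$ exactly when $q_l(y_\Delta)<q_i(y_\Delta)$ for all $\Delta\in\mathcal T$, $i\in\Delta$ and $l\notin\Delta$. Hence the points of one type are defined by strict affine inequalities in $z$, and they form an open convex polyhedron.

Let $z$ be generic. We claim that no solution $y_2$ of (11) makes two of the inequalities into equalities. Otherwise we would have four maximal $q_i$ at one point, or three at a point of $\partial Y$, or two at a corner.

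Thus either $\min_rA_r<\max_rB_r$ at $z$, or the opposite strict inequality holds and each of the two extrema is attained once. In both cases (12) is affine near $z$. By (10), the Hessian is affine on each of the polyhedra, so $\tilde s$ is a cubic polynomial there. □

### 5.2. *The evaluation procedure*

**Algorithm 5.3** (value, gradient and Hessian of $\tilde s$)

Step 1: Replace $z$ by $z/t$. Using Theorem 2.3, compute the triangulation $\mathcal T$ for the heights $z_i+\eta\xi_i^3$, where $\eta$ is a positive infinitesimal.

Step 2: For each $i$, list the neighbours $j$ of $i$ in $\mathcal T$ in angular order. Intersect $Y$ with the half-planes $q_i\ge q_j$, using the unperturbed heights.

Step 3: Using these polygons as the $V_i$, return $t\sum_i\int_{V_i}q_i\,dy$, the gradient in (10), and $1/t$ times the nonzero Hessian entries in (10).

**THEOREM 5.4** *In exact real arithmetic, Algorithm 5.3 computes $\tilde s(z;t)$ and its gradient and Hessian with respect to $z$ in $O(m)$ operations. The Hessian has at most $2m-3$ nonzero entries above the diagonal.*

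*Proof* Four lifted points are coplanar exactly when the third divided difference of their heights vanishes. The perturbation adds $\eta$ to every such difference. It thus removes all degeneracies, at constant cost per test, and Step 1 takes $O(m)$ operations.

Letting $\eta\to0$, we see that the piecewise linear interpolant of the heights $z_i$ on $\mathcal T$ is concave. It remains concave when a linear function is added, and a local maximum of a concave function is global. Hence $q_i(y)$ is maximal as soon as $q_i(y)\ge q_j(y)$ for all neighbours $j$ of $i$. So Step 2 produces $V_i$.

Half-planes sorted by direction are intersected in linear time, and $\mathcal T$ has $2m-3$ edges. Therefore all the polygons, with their sides, areas and first moments, are found in $O(m)$ operations.

If $j$ is not a neighbour of $i$, then $V_i$ lies on one side of the line $q_i=q_j$, which is parallel to none of the lines used to construct $V_i$. That line meets $V_i$ in at most one point, so $\ell_{ij}=0$. □

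### 5.3. *Remarks*

We close with some remarks on the scope of these results.

(1) Proposition 5.1 gives the counterparts of the error bound, the multiplier properties and the $C^{2,1}$ smoothness proved for (2) in [3, Section 3]. Thus the sorting step of the SSH method can be removed while keeping these properties and the degree. By Corollary 4.6, this is possible only if the smoothing depends on the numbering of the constraints.

(2) The new spline has a weaker curvature bound. The linear forms cubed in (2) have mutually orthogonal gradients, and the Hessian of (2) has norm at most $2/t$. For (9), the inequality $\sum_j\ell_{ij}\le2$ gives only $4m/t$. We do not know whether a $C^2$ cubic spline satisfying (A1) and (A2) can have both $2^{O(m)}$ cells and a Hessian of norm $O(1/t)$.

(3) Our bounds concern the worst case, in which many constraints are nearly active. We have made no numerical experiments and do not claim that (9) makes path following faster in practice.

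(4) Theorem 4.5 concerns cubic polynomial pieces. It does not apply to piecewise algebraic smoothings such as $\min_\tau\{\tau+\frac1{3t^2}\sum_i(z_i-\tau)_+^3\}$, whose gradient is a rescaled 1.5-entmax map [15]. We leave open whether it extends to $C^2$ splines of each fixed higher degree, and whether the factor $24^{m/4}$ can be removed.
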